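# Sparse Conditioning for Exact Selective Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact pivot of Panigrahi, Fry and Taylor conditions on a line through the randomized LASSO solution. We ask how much of the selection data such a pivot reuses. For every direction of the line, we determine the Fisher information gained over data splitting within a factor of 10, uniformly in the design, the dimension and the selection event. It follows that a weighted nodewise LASSO finds the best direction up to this factor. The existing direction is its unpenalized version. In a Gaussian design with $s$ false discoveries at penalty $\lambda$, the existing intervals coincide asymptotically with those of data splitting once $\lambda s\gg\sqrt n$, even for strong signals. The penalized direction keeps the pivot exact and bivariate, and brings the limiting length for these signals arbitrarily close to the unadjusted length.

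## 1 Introduction

Lee et al. (2016) obtained exact confidence intervals after the LASSO from a univariate truncated Gaussian law. Randomizing the selection shortens these intervals (Tian and Taylor, 2018), but the conditional law then involves an integral over all active coefficients. Panigrahi, Fry and Taylor (2024), henceforth PFT, removed this integral by conditioning on a line through the vector of active coefficients. What remains is a bivariate truncated Gaussian law.

Every direction of the line gives an exact pivot. PFT choose the direction that loses nothing when the sign constraints are ignored. They mention optimizing under the truncated law instead, and set that problem aside as nonconvex. Their intervals are shorter than those of data splitting, but this comparison does not say by how much.

The improvement can vanish. Suppose that two strong signals have correlation $0.9$, that the other features are Gaussian noise, and that the randomization matches an 80% training split. Table 1 gives the limiting interval lengths for either signal, as proved in Theorem 4.1. Here $s$ is the approximate number of false discoveries.

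**Table 1.** Limiting length relative to the unadjusted interval.

| Regime | Splitting | PFT direction | Coordinate direction | Proposed ($K=5$) |
|---|---|---|---|---|
| $\lambda s\ll\sqrt n$ | 2.24 | 1.00 | 2.06 | 1.02 |
| $\lambda s\gg\sqrt n$ | 2.24 | 2.24 | 2.06 | 1.02 |

In the second row, selection removes asymptotically no information about the signal. The whole loss comes from the direction of the line.

In this paper, we show that the information in a direction is governed by a quadratic form plus a squared weighted $\ell_1$ norm. Minimizing this convex function solves the direction problem within a universal factor and gives the last column of Table 1.

Section 2 reviews the pivot and gives a warm-up calculation. Section 3 contains the information formula and the new direction. Section 4 locates the threshold in Table 1, and Section 5 discusses limitations. All proofs are in the Appendix.

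## 2 Background

### 2.1 Some preliminaries

Inequalities between vectors, absolute values, and positive and negative parts $x^\pm$ are taken coordinatewise. Matrix norms are operator norms.

Let $y\sim\mathcal N(\mu,\sigma^2I_n)$ with $\sigma$ known, and let $w\sim\mathcal N(0,\Omega)$ be independent of $y$. The randomized LASSO solution $\hat b$ minimizes
$$\tfrac12\|y-Xb\|^2+\tfrac\epsilon2\|b\|^2+\lambda\|b\|_1-w^\top b .$$
Write $E$ for its active set, $d=|E|$, $S$ for the active signs, $\mathsf S=\operatorname{diag}(S)$, and $U$ for the inactive subgradient. We assume that $\hat b$ is unique and that $G=X_E^\top X_E$ is invertible. For $j\in E$, put
$$c=X_EG^{-1}e_j,\qquad T=\frac{c^\top y}{\sigma\|c\|},\qquad \theta=\frac{c^\top\mu}{\sigma\|c\|},\qquad Z=\mathsf S\hat b_E .$$
Thus $\theta$ is the selected regression coefficient in units of its standard error.

Let $\Gamma$ be the projection of $y$ onto $c^\perp$. The notation $\mathbb P_\theta,\mathbb E_\theta$ is conditional on $\mathcal C=(X,E,S,U,\Gamma)$.

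The stationarity condition has the form $w=QZ-PT+w_0$, with coefficients determined by $\mathcal C$. For nonsingular $\Omega$, the change of variables in PFT gives $(T,Z)$ a conditional density proportional to
$$\exp\Big\{(\theta+a_0)t-\frac a2t^2+t\,r^\top z-\frac12z^\top Mz+q^\top z\Big\}\,1\{z>0\}.\tag{1}$$
Here $a_0$ and $q$ are known, $M=Q^\top\Omega^{-1}Q$, $r=Q^\top\Omega^{-1}P$, and $a=1+P^\top\Omega^{-1}P$. In particular, $r^\top M^{-1}r\le a-1$. We assume $r\ne0$.

The *carving randomization* takes $\epsilon=0$ and $w=X^\top\omega$ with $\omega\sim\mathcal N(0,\tau^2I_n)$. Then
$$Z=\mathsf SG^{-1}\{X_E^\top(y+\omega)-\lambda S\},$$
while $U$ depends on $y+\omega$ only through its component orthogonal to $X_E$. Hence (1) holds even if $X^\top X$ is singular, with
$$M=\frac{\mathsf SG\mathsf S}{\tau^2},\qquad r=\frac{\sigma S_j}{\tau^2\|c\|}e_j,\qquad r^\top M^{-1}r=a-1=\gamma:=\frac{\sigma^2}{\tau^2}.\tag{2}$$
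The matching training proportion is $\gamma/(1+\gamma)$.

Integrating $t$ out of (1) shows that $Z$ has density proportional to $e^{-V_\theta}$ on the positive orthant, where
$$V_\theta(z)=\tfrac12z^\top Hz-z^\top\{q+(\theta+a_0)r/a\},\qquad H=M-rr^\top/a\succ0 .$$

### 2.2 Existing work

**Data splitting.** By (1),
$$T\mid Z\sim\mathcal N\big((\theta+a_0+r^\top Z)/a,\ 1/a\big).\tag{3}$$
So $\hat\theta=aT-a_0-r^\top Z$ is $\mathcal N(\theta,a)$ and independent of $Z$. Under carving, this is the splitting estimator of Rasines and Young (2023). Its interval is $\sqrt a$ times as long as the unadjusted one.

**The exact pivot.** A *direction* is a vector $u$ with $r^\top u=1$. Conditioning on
$$A_u=Z-(r^\top Z)u$$
fixes the line through $Z$ parallel to $u$. This line meets the orthant in $\{Z+tu:-D_-<t<D_+\}$. Given $A_u$, the pair $(T,r^\top Z)$ is bivariate Gaussian with its second coordinate truncated to an interval. The conditional distribution function of $T$ is an exact pivot, and inverting it gives an equal-tailed interval.

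This is the family in Section 3.4 of PFT, apart from lines orthogonal to $r$, which reproduce splitting. Their choice is
$$u^{\rm ols}=M^{-1}r/(r^\top M^{-1}r).$$
They also mention conditioning on all other active coefficients, which corresponds to $u^{\rm coord}=e_j/r_j$.

### 2.3 Warm-up

An informal calculation explains Table 1. Suppose that $s$ coordinates of $Z$ behave like independent exponential variables of rate $\lambda$, as false discoveries do. Chance correlations among the features give $u^{\rm ols}$ entries of size about $n^{-1/2}$ in these coordinates. The distance to the nearest end of the line is
$$\Delta:=\min(D_-,D_+)=\min_k Z_k/|u_k| ,$$
which is then exponential with rate about $\lambda s/\sqrt n$.

When this rate is large, conditioning on the line nearly fixes $Z$, and we are back to splitting. Yet setting the $s$ small entries to zero changes $u$ by only $\sqrt{s/n}$ in Euclidean norm. This suggests an $\ell_1$ penalty on the direction.

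### 2.4 Connections with other work

Our criterion is the leftover Fisher information of Fithian, Sun and Taylor (2014). Kivaranovic and Leeb (2024) bound the length of a bivariate interval by the splitting length, and show that the bound is approached as the observation diverges. Liu (2023) avoids the extra conditioning by numerical integration, and He and Liu (2026) sample from general selective laws. These works do not optimize the line.

The closest asymptotic result is due to Ota (2026, Theorem 2.2). For the nonrandomized LASSO in proportional Gaussian designs, the distances from a typical selected estimate to its truncation limits, multiplied by $\sqrt n$, converge to independent exponential variables. Theorem 4.1(a) is a counterpart for sparse models, and locates the model size at which these distances begin to shrink. Our main results hold for all directions and all designs in finite samples.

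The program we obtain resembles the nodewise regression of Zhang and Zhang (2014) and van de Geer et al. (2014). There the penalty controls the bias of an estimator. Here every direction is exactly valid, and the penalty controls the information lost to truncation.

## 3 Choosing the line after the LASSO

### 3.1 Information in a direction

Given $A_u$, the model is an exponential family with sufficient statistic $T$. By (3), its expected Fisher information is
$$\mathbb E_\theta\operatorname{Var}_\theta(T\mid A_u)=\frac1a+g_\theta(u),\qquad g_\theta(u)=\frac{\mathbb E_\theta\operatorname{Var}_\theta(r^\top Z\mid A_u)}{a^2}.$$
Splitting has information $1/a$, so we call $g_\theta(u)$ the *gain*. Without the extra conditioning, the gain is
$$g^{\rm full}_\theta=a^{-2}\operatorname{Var}_\theta(r^\top Z)\ge g_\theta(u).$$

Let $p_k(\theta)$ be the marginal density of $Z_k$ at zero. Define
$$h(u)^2=u^\top Hu,\qquad \ell_\theta(u)=\sum_kp_k(\theta)|u_k|,\qquad J_\theta(u)=h(u)^2+2\ell_\theta(u)^2 .$$

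**Theorem 3.1.** *For every model of the form (1), every $\theta$ and every direction $u$,*
$$\frac1{2J_\theta(u)}\ \le\ a^2g_\theta(u)\ \le\ \min\Big\{\frac1{h(u)^2},\frac2{\ell_\theta(u)^2}\Big\}\ \le\ \frac5{J_\theta(u)} .$$
*Consequently, the solution of the strictly convex program*
$$\hat u_\theta=\operatorname*{argmin}_{r^\top u=1}J_\theta(u)\tag{4}$$
*satisfies $g_\theta(\hat u_\theta)\ge\frac1{10}\sup_ug_\theta(u)$.*

The factor applies to the gain alone, since every direction retains the splitting information $1/a$. No bound on the dimension, the condition number or the selection probability is needed. Deleting $\ell_\theta$ from (4) gives $u^{\rm ols}$, in agreement with Proposition 3.2 of PFT.

**Remark 1.** Only the form (1) is used. The theorem therefore covers other linear contrasts. It also covers any algorithm in the general setup of PFT whose constraint matrix is square and invertible, with $Z$ taken to be the vector of slacks.

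### 3.2 Pivot

For a hypothesized value $\vartheta$, the weights $p_k(\vartheta)$ are functions of $\mathcal C$ and contain no nuisance parameter. The pivot in direction $\hat u_\vartheta$ therefore gives an exact test of $\theta=\vartheta$.

For an interval, it is convenient to use one direction for all hypothesized values. Fix $K>0$ and proceed as follows.

1. Draw a pilot $W\mid(T,Z)\sim\mathcal N(T,K^2)$.
2. Let $\vartheta(W)$ solve $\mathbb E_\vartheta T=W$, and set $\hat u=\hat u_{\vartheta(W)}$.
3. Invert the pivot conditional on $W$ and $A_{\hat u}$.

Step 2 has a unique solution because $\partial_\vartheta\mathbb E_\vartheta T=\operatorname{Var}_\vartheta T\ge1/a$. Conditioning on $W$ replaces $(a,a_0)$ in (1) by $(a+K^{-2},\,a_0+W/K^2)$. The pivot is thus still bivariate, and its interval has exact conditional coverage.

**Remark 2.** The weights satisfy $p(\theta)=\mathbb E_\theta\nabla V_\theta(Z)$ and can be estimated by simulation. Errors in the weights do not affect validity.

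Few draws are needed to compete with sparse directions. Let $\bar p$ average $\nabla V_\theta$ over $N$ fresh independent draws of $Z$, and put
$$\hat p_k=(\bar p_k+\delta_k)^+,\qquad \delta_k^2=2H_{kk}\log(2d/\delta)/N .$$
By Lemma A.1(i) and a union bound, $p_k\le\hat p_k\le p_k+2\delta_k$ for all $k$ with probability at least $1-\delta$. The minimizer $\tilde u$ of the estimated objective $\hat J$ then satisfies $J_\theta(\tilde u)\le\hat J(u)$ for every $u$. Hence $g_\theta(\tilde u)\ge g_\theta(u)/\{10(1+\sqrt2\,t)^2\}$ whenever
$$N\ \ge\ \frac{8\log(2d/\delta)}{t^2}\cdot\frac{(\sum_k\sqrt{H_{kk}}\,|u_k|)^2}{u^\top Hu}.$$
For well-conditioned $H$, the last ratio is at most a constant times the number of nonzero entries of $u$.

### 3.3 Direction under data carving

Under (2), every direction can be written as $u=(\tau^2\|c\|/\sigma)\,\mathsf S(e_j-x)$ with $x_j=0$. Substitution turns (4) into
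$$\operatorname*{minimize}_x\quad\|X_j-X_{E\setminus j}\,x\|^2+2\tau^2\Big(p_j+\sum_{k\ne j}p_k|x_k|\Big)^2 .$$
The solution lies on the weighted LASSO path for regressing $X_j$ on the other selected features. The two ends of this path are $u^{\rm ols}$ and $u^{\rm coord}$.

We can also compare this direction with inference that uses no extra conditioning. Let $R_j^2=1-(\|X_j\|\|c\|)^{-2}$ be the uncentered $R^2$ of $X_j$ on $X_{E\setminus j}$, and put
$$\nu_j=\frac{1+\gamma R_j^2}{1-R_j^2}.$$

**Theorem 3.2.** *Under carving, for every design, every $j\in E$ and every $\theta$,*
$$g_\theta(\hat u_\theta)\ge\frac{g_\theta^{\rm full}}{2\nu_j+8},\qquad g_\theta^{\rm full}-g_\theta(\hat u_\theta)\le5(\nu_j-1)^{1/3}.$$
*Moreover, $g_\theta^{\rm full}-g_\theta(u^{\rm coord})\le\gamma R_j^2/(1+\gamma R_j^2)$.*

For fixed $\gamma$, a bivariate pivot therefore loses a vanishing amount of information as $R_j^2\to0$. This holds for weak signals and false discoveries, however many features are selected. In that limit the coordinate direction, which needs no weights, suffices.

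## 4 A threshold in Gaussian designs

We use carving with fixed $\sigma,\tau>0$, normalized so that $\sigma^2+\tau^2=1$. Let $X=[X_0\ X_1]$ and $\mu=X_0\beta$. The matrix $X_0$ is deterministic with $k$ columns, and $X_0^\top X_0=\Sigma$ is a fixed nonsingular correlation matrix. The $m$ columns of $X_1$ are independent $\mathcal N(0,I_n/n)$ vectors, independent of the noise.

Put $s=2m\{1-\Phi(\lambda)\}$. For fixed $C,\delta>0$, assume as $n\to\infty$ that
$$m\le n^C,\qquad \lambda\to\infty,\qquad s\to\infty,\qquad s\le n^{1-\delta},\qquad \frac{\min_i|\beta_i|}{\lambda+s/\sqrt n}\to\infty .$$
Fix a signal $j\le k$ and a confidence level. Let $L(u)$ be the length of the exact interval in direction $u$, divided by the unadjusted length. Limits of random quantities are in probability unless stated otherwise.

**Theorem 4.1.** *Suppose that $\lambda s/\sqrt n\to\kappa\in[0,\infty]$. All signals are selected with probability tending to one, $|E|/s\to1$, and the following hold.*

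*(a) For $u^{\rm ols}$ and $0<\kappa<\infty$, the pair $(D_-,D_+)$ converges in law to independent exponential variables of rate $\sigma\kappa/(\gamma\sqrt{2\pi})$. If $\kappa=0$, then $L(u^{\rm ols})\to1$. If $\kappa=\infty$, then*
$$L(u^{\rm ols})\to\sqrt{1+\gamma},\qquad g_\theta(u^{\rm ols})\to0,$$
*and both confidence limits for $\theta$ differ from those of splitting by $o_P(1)$.*

*(b) For every $\kappa$, $L(u^{\rm coord})\to\sqrt{1+\gamma R^2}$, where $R^2=1-1/(\Sigma^{-1})_{jj}$.*

*(c) For every $\kappa$ and fixed $K$, the interval of Section 3.2 has $L(\hat u)\to\sqrt{1+K^{-2}}$. Also $g_\theta(\hat u_\theta)\to\gamma/(1+\gamma)$, so the total information tends to one.*

Parts (a) and (c) show that the PFT direction has no constant-factor guarantee of the kind in Theorem 3.1. Taking $k=1$ shows that this failure occurs even when $R_j^2\to0$.

## 5 Discussion

The exact pivot loses information through every sign constraint that its line can reach. These losses add up in a weighted $\ell_1$ norm, so many small entries in the direction can remove the entire advantage over splitting. Penalizing that norm recovers the best gain available from a line, up to a universal factor.

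Theorem 3.1 concerns information at the parameter value used for the weights. We have proved length guarantees for the pilot interval only in the setting of Section 4. We do not claim that 10 is the best constant, and we report no numerical experiments.

Some targets are poorly served by every line. Since $1=r^\top u\le\ell_\theta(u)\max_k|r_k|/p_k$, Theorem 3.1 gives
$$\sup_ua^2g_\theta(u)\le2\max_k(r_k/p_k)^2 .$$
This is small for a contrast spread over many weakly selected coefficients. Such contrasts call for methods that integrate over more dimensions.

## Appendix

### A.1 Proofs of the finite-sample results

We suppress $\theta$ and $u$ when they are fixed. Given $A_u$, the variable $\zeta=r^\top Z$ is $\mathcal N(\zeta_*,h^{-2})$ truncated to $(\zeta_-,\zeta_+)$, where
$$\zeta_*=\zeta-u^\top\nabla V(Z)/h^2,\qquad \zeta_\pm=\zeta\pm D_\pm$$
are functions of $A_u$. Write $f_A$ for this conditional density, with value zero at an infinite endpoint. Let $\varphi_k$ be its value at the endpoint lying on $\{z_k=0\}$, and let $\varphi_k=0$ if there is no such endpoint.

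**Lemma A.1.** *Let $Z$ have density $f\propto e^{-V}$ on the positive orthant, where $V$ is quadratic with Hessian $H\succ0$. Let $p_k$ be the density of $Z_k$ at zero.*

*(i) $\mathbb E\nabla V(Z)=p$, and $\mathbb E e^{x^\top(\nabla V(Z)-p)}\le e^{x^\top Hx/2}$ for all $x$. In particular, $\operatorname{Cov}\nabla V(Z)\preceq H$ and $\operatorname{Cov}Z\preceq H^{-1}$.*

*(ii) For $x\ge0$, $\ e^{-p^\top x-x^\top Hx/2}\le\mathbb P(Z>x)\le e^{-p^\top x}$.*

*(iii) $\mathbb E\varphi_k=p_k|u_k|$.*

*Proof.* For $x\in\mathbb R^d$, a translation gives
$$\Psi(x):=\log\frac{\int_{z>x}e^{-V}}{\int_{z>0}e^{-V}}=-\tfrac12x^\top Hx+\log\mathbb Ee^{-x^\top\nabla V(Z)} .$$
Differentiating both expressions at zero gives $-\nabla\Psi(0)=p=\mathbb E\nabla V(Z)$, the identity of Tallis (1961). Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Psi$ is concave and $\Psi(x)\le-p^\top x$. This proves (i) and the upper bound in (ii). Jensen's inequality gives the lower bound.

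Part (iii) is trivial if $u_k=0$. Otherwise use coordinates $z=z'+tu$ with $z'_k=0$, whose Jacobian is $|u_k|$. The line indexed by $z'$ has marginal density $|u_k|\int f(z'+tu)\,dt$. Up to a null set, it has an endpoint on $\{z_k=0\}$ exactly when $z'_{-k}>0$. In that case $\varphi_k=f(z')/\int f(z'+tu)\,dt$, with $f$ extended continuously to the boundary. Integrating over $z'$ gives $|u_k|p_k$. ∎

**Lemma A.2.** *Let $\zeta$ be Gaussian with precision $h^2$, truncated to a proper subinterval $(\zeta_-,\zeta_+)$ of the line. Let $f$ and $\varsigma^2$ be its density and variance after truncation. Then $\varsigma^2\le h^{-2}$, and*
$$\varsigma^2\le\mathbb E\min(\zeta-\zeta_-,\zeta_+-\zeta)^2,\tag{5}$$
$$\frac3{5\sqrt5\,\varsigma}\le\frac{h^2\varsigma}{\sqrt{12}}+\frac{f(\zeta_-)+f(\zeta_+)}2 .\tag{6}$$

*Proof.* The bound $\varsigma^2\le h^{-2}$ is the one-dimensional variance inequality of Brascamp and Lieb (1976).

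If one endpoint is infinite, (5) bounds a variance by a second moment about a point. Otherwise rescale the interval to $(-1,1)$. Then (5) reads
$$1-2\mathbb E|\zeta|+(\mathbb E\zeta)^2\ge0 .$$
We use the crossing argument of Karlin and Novikoff (1963). Choose a density $f_t(x)\propto e^{tx}$ on $(-1,1)$ with the same mean as $f$. Since $\log(f/f_t)$ is concave, $\{f\ge f_t\}$ is an interval. Let $l$ be the affine function agreeing with $|x|$ at its endpoints. Then $(|x|-l)(f-f_t)\le0$ everywhere and $\int l\,(f-f_t)=0$. Thus $\int|x|f\le\int|x|f_t$.

It remains to check the inequality for $f_t$. Its mean is $\coth t-1/t$, and its absolute first moment is $1-\tanh(t/2)/t$. Using $\coth t-\tanh(t/2)=1/\sinh t$, we get
$$1-2\mathbb E|\zeta|+(\mathbb E\zeta)^2=\Big(\frac1t-\frac1{\sinh t}\Big)^2\ge0,$$
with the case $t=0$ following by continuity.

For (6), let $F$ be the distribution function of $\zeta$. Integration by parts against $F-\frac12$ gives
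$$\int f^2=\frac{f(\zeta_-)+f(\zeta_+)}2+h^2\operatorname{Cov}(F(\zeta),\zeta).$$
The covariance is at most $\varsigma/\sqrt{12}$, because $F(\zeta)$ is uniform. Finally, every density of variance $\varsigma^2$ satisfies $\int f^2\ge3/(5\sqrt5\,\varsigma)$ (Hodges and Lehmann, 1956). ∎

**Proof of Theorem 3.1.** Let $\varsigma^2=\operatorname{Var}(\zeta\mid A_u)$ and $\mathcal R=\mathbb E\varsigma^2=a^2g(u)$. Lemma A.2 gives $\mathcal R\le h^{-2}$ and $\mathcal R\le\mathbb E\Delta^2$. By Lemma A.1(ii),
$$\mathbb P(\Delta>t)=\mathbb P(Z>t|u|)\le e^{-t\ell}.\tag{7}$$
Hence $\mathcal R\le2/\ell^2$. Also $J\min(h^{-2},2\ell^{-2})\le1+4$, which completes the upper bounds.

For the lower bound, average (6) over $A_u$. Lemma A.1(iii) gives $\mathbb E\{f_A(\zeta_-)+f_A(\zeta_+)\}=\ell$. Jensen's inequality gives $\mathbb E\varsigma^{-1}\ge\mathcal R^{-1/2}$ and $\mathbb E\varsigma\le\mathcal R^{1/2}$. After multiplying by $\sqrt{12\mathcal R}$, we obtain
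$$\sqrt{108/125}\ \le\ h^2\mathcal R+\sqrt3\,\ell\sqrt{\mathcal R}\ \le\ h^2\mathcal R+2\ell^2\mathcal R+\tfrac38 .$$
The left side exceeds $7/8$, so $J\mathcal R\ge1/2$. For any direction $u$, it follows that
$$a^2g(\hat u_\theta)\ge\frac1{2J(\hat u_\theta)}\ge\frac1{2J(u)}\ge\frac{a^2g(u)}{10}.\qquad∎$$

**Proof of Theorem 3.2.** By (2) and the identity $h^2=u^\top Mu-1/a$,
$$h_0^2:=\min_uh(u)^2=\frac1{r^\top H^{-1}r}=\frac1{\gamma a},\qquad h(u^{\rm coord})^2=\nu_jh_0^2 .$$
Every direction has $u_j=1/r_j$. Write $\ell=\ell_0+\ell_1$, where $\ell_0=p_j/|r_j|$ and $\ell_1=\sum_{k\ne j}p_k|u_k|$.

Lemma A.1(i) and (ii) give $\operatorname{Var}\zeta\le\min(h_0^{-2},2\ell_0^{-2})$. Thus $J(u^{\rm coord})\operatorname{Var}\zeta\le\nu_j+4$, and Theorem 3.1 gives the first claim.

For the other claims, put $\bar\zeta=\mathbb E(\zeta\mid A_u)$, so that
$$g^{\rm full}-g(u)=a^{-2}\operatorname{Var}\bar\zeta .$$
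Assume $r_j>0$, the other case being its reflection. Then $\zeta_-\ge0$. Let $f_0$ and $\bar\zeta_0$ be the density and mean of $\mathcal N(\zeta_*,h^{-2})$ truncated only to $(0,\infty)$. The derivative of $\bar\zeta_0$ in $\zeta_*$ is $h^2$ times the truncated variance, and so lies in $[0,1]$. Lemma A.1(i) therefore gives
$$\operatorname{Var}\bar\zeta_0\le\operatorname{Var}\zeta_*\le(r-Hu/h^2)^\top H^{-1}(r-Hu/h^2)=h_0^{-2}-h^{-2}.\tag{8}$$
For $u^{\rm coord}$ we have $\bar\zeta=\bar\zeta_0$, and (8) proves the last claim.

For general $u$, integration by parts gives
$$h^2(\bar\zeta-\bar\zeta_0)=f_A(\zeta_-)-f_0(0)-f_A(\zeta_+).$$
The Gaussian hazard rate is increasing, so $0\le f_0(0)\le f_A(\zeta_-)$. The right side thus lies in $[-f_A(\zeta_+),f_A(\zeta_-)]$. When $\zeta_-=0$ it is also nonpositive, since truncation from above lowers the mean. In both cases $h^2|\bar\zeta-\bar\zeta_0|\le\sum_{k\ne j}\varphi_k$. Hence
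$$\mathbb E|\bar\zeta-\bar\zeta_0|\le\ell_1/h^2.\tag{9}$$

Now take $u=\hat u_\theta$. The inequality $J(u)\le J(u^{\rm coord})$ implies $h^2+2\ell_1^2\le\nu_jh_0^2$. Put $Y=h_0(\bar\zeta-\mathbb E\bar\zeta)$. By (8), (9), $h\ge h_0$ and Cauchy–Schwarz,
$$\mathbb E|Y|\le2h_0\,\mathbb E|\bar\zeta-\mathbb E\bar\zeta_0|\le2\Big(\sqrt{h^2/h_0^2-1}+\ell_1/h_0\Big)\le\sqrt{6(\nu_j-1)} .$$
Lemma A.1(i) and conditional Jensen give $\mathbb Ee^{tY}\le e^{t^2/2}$, so $\mathbb EY^4\le16$. By Hölder's inequality,
$$\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}\le\{96(\nu_j-1)\}^{1/3}.$$
Since $a^{-2}h_0^{-2}=\gamma/a<1$, the second claim follows. ∎

### A.2 Proof of the threshold

The first lemma converts information about the ends of the line into interval lengths. Define
$$\varpi=T+u^\top(q-MZ)=(\hat\theta-\vartheta)/a-u^\top\nabla V_\vartheta(Z),$$
where the second equality holds for every $\vartheta$. We set $K=\infty$ when there is no pilot.

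**Lemma A.3.** *Consider carving with fixed $\gamma$.*

*(i) Without a pilot, each confidence limit is within $\max(D_-,D_+)$ of the corresponding splitting limit.*

*(ii) If $\Delta\to\infty$, $\varpi=O_P(1)$ and $u^\top Mu\to1/\chi$ with $0<\chi\le\gamma$, then $L(u)\to\sqrt{a+K^{-2}-\chi}$.*

*(iii) Take any deterministic sequence of models, values $\vartheta$ and directions with $h$ bounded and $\ell_\vartheta(u)\to0$. Under $\mathbb P_\vartheta$, we have $\Delta\to\infty$ and $\varpi=O_P(1)$. Moreover, $a^2h^2g_\vartheta(u)\to1$.*

*Proof.* Substitute $(t,z)=(T+x_1,Z+x_2u)$ in the conditional density. The pivot at $\vartheta$ is the probability of $\{x_1\le0\}$ under the density proportional to
$$\exp\Big\{(\vartheta-\bar\theta)x_1+\varpi x_2-\frac{\bar a}2x_1^2+x_1x_2-\frac{u^\top Mu}2x_2^2\Big\}1\{-D_-<x_2<D_+\}.$$
Here $\bar a=a+K^{-2}$ and $\bar\theta=\hat\theta+(T-W)/K^2$, with $\bar\theta=\hat\theta$ if there is no pilot. The pivot decreases in $\vartheta$.

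For (i), conditioning on $x_2$ places the pivot between $\Phi\{(\hat\theta-\vartheta-D_+)/\sqrt a\}$ and $\Phi\{(\hat\theta-\vartheta+D_-)/\sqrt a\}$.

For (ii), the limiting quadratic form is positive definite. By dominated convergence, the pivot differs from
$$\Phi\big\{(\bar\theta-\chi\varpi-\vartheta)/\sqrt{\bar a-\chi}\big\}$$
by $o_P(1)$, uniformly over bounded $\varpi$ and $\vartheta-\bar\theta$. Monotonicity gives the limit of the length.

For (iii), Lemma A.1(i) gives $\mathbb E(u^\top\nabla V)^2\le h^2+\ell^2$. Since $h\ge h_0$, both $\varpi$ and $\zeta-\zeta_*$ are $O_P(1)$. Let $\mathrm{hz}$ be the standard Gaussian hazard rate, which is positive and increasing. Then
$$f_A(\zeta_-)\ge h\,\mathrm{hz}\{h(\zeta_--\zeta_*)\},\qquad f_A(\zeta_+)\ge h\,\mathrm{hz}\{h(\zeta_*-\zeta_+)\}.$$
The left sides have total expectation $\ell\to0$. Hence $\zeta_\pm-\zeta_*\to\pm\infty$. It follows that $\Delta\to\infty$ and $h^2\varsigma^2\to1$. Bounded convergence gives the last claim. ∎

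We now work in the setting of Section 4. Put
$$\varepsilon=y+\omega-\mu\sim\mathcal N(0,I_n),\qquad F=E\setminus\{1,\dots,k\},\qquad v=G^{-1}e_j/\|c\| .$$
By (2), $u^{\rm ols}=(\sigma/\gamma)\mathsf Sv$. The subscript $0$ on a vector denotes its signal coordinates.

**Lemma A.4.** *We have $|\hat b_i|\to\infty$ for $i\le k$, $|F|/s\to1$, and*
$$\|G-\operatorname{diag}(\Sigma,I)\|=o_P(1),\qquad \|X\hat b-\mu\|=O_P(\lambda+\sqrt s),$$
$$\|v_F\|=O_P(\sqrt{s/n}),\qquad \sum_{i\in F}(S_iv_i)^\pm=\frac{s}{\sqrt{2\pi n}}\{1+o_P(1)\}.$$

*Proof.* We divide the proof into three steps. Note that $s\to\infty$ forces $\lambda^2=O(\log n)$.

*Step 1: candidate false discoveries.* Let $\Pi$ project onto the orthogonal complement of the columns of $X_0$. Put
$$S_0=\operatorname{sign}\beta,\qquad \varrho=\Pi\varepsilon+\lambda X_0\Sigma^{-1}S_0,\qquad \xi_i=X_i^\top\varrho\quad(i>k).$$
Then $\|\varrho\|^2/n=1+O_P(n^{-1/2})$. Given $\varepsilon$, the $\xi_i$ are independent $\mathcal N(0,\|\varrho\|^2/n)$ variables, and
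$$X_i=\xi_i\varrho/\|\varrho\|^2+Y_i.\tag{10}$$
Here the $Y_i$ are independent $\mathcal N(0,I_n/n)$ vectors projected onto $\varrho^\perp$, independent of $\xi$.

Let $t_n=1/\log n$ and $F^\pm=\{i>k:|\xi_i|>\lambda\mp t_n\}$. Since $\lambda t_n\to0$ and $\lambda^2/\sqrt n\to0$, both counts are conditionally binomial with mean $s\{1+o_P(1)\}$. Thus $|F^\pm|/s\to1$. Gaussian overshoots have bounded second moments, so
$$\sum_i\{(|\xi_i|-\lambda)^+\}^2=O_P(s),\qquad \|\xi_{F^+}\|=O_P(\lambda\sqrt s).$$

For $l\le N$, the singular values of an $N\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Applying this given $(\varepsilon,\xi)$ yields $\|Y_{F^+}^\top Y_{F^+}-I\|=O_P(\sqrt{s/n})$. A second-moment bound gives $\|X_0^\top Y_{F^+}\|=O_P(\sqrt{s/n})$.

On $F^+$, the rank-one term in (10) has norm $O_P(\lambda\sqrt{s/n})$. Because $X_0^\top\varrho=\lambda S_0$, its product with $X_0^\top$ has norm $O_P(\lambda^2\sqrt s/n)=o_P(\sqrt{s/n})$. With $B=X_{F^+}^\top\Pi X_{F^+}$, we conclude that
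$$\|X_0^\top X_{F^+}\|=O_P(\sqrt{s/n}),\qquad \|B-I\|=O_P(\lambda\sqrt{s/n}).\tag{11}$$

*Step 2: the LASSO solution.* Let $x$ minimize $\frac12x^\top Bx-\xi_{F^+}^\top x+\lambda\|x\|_1$. Then $x$ is the soft thresholding of $\xi_{F^+}+(I-B)x$ at level $\lambda$. Soft thresholding is 1-Lipschitz, so $\|x\|=O_P(\sqrt s)$.

Define $b$ to equal $x$ on $F^+$, zero on the other null features, and
$$b_0=\beta+\Sigma^{-1}(X_0^\top\varepsilon-\lambda S_0-X_0^\top X_{F^+}x)$$
on the signals. By (11), $\|b_0-\beta\|=O_P(\lambda+s/\sqrt n)$. Thus the entries of $b_0$ diverge in magnitude and have signs $S_0$ with probability tending to one.

The residual is $y+\omega-Xb=\varrho-\Pi X_{F^+}x$. The optimality conditions therefore hold on the signals and on $F^+$. Given $(\varepsilon,\xi)$, the vectors $Y_i$ with $i\notin F^+$ are independent of $\Pi X_{F^+}x$. A Gaussian union bound and (10) give
$$\max_{i>k,\ i\notin F^+}|X_i^\top\Pi X_{F^+}x|=O_P(\sqrt{s\log n/n})=o_P(t_n).$$
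The remaining optimality conditions hold strictly, so $\hat b=b$ with probability tending to one. The residual formula gives the bound on $\|X\hat b-\mu\|$, and (11) gives the bound on $G$.

Also, $\|(I-B)x\|^2=O_P(\lambda^2s^2/n)=o_P(st_n^2)$. Hence all but $o_P(s)$ indices of $F^-$, and therefore of $F^+$, are selected with $S_i=\operatorname{sign}\xi_i$. In particular, $|F|/s\to1$.

*Step 3: the direction.* The bound on $G$ gives $v_0\to\bar v=\Sigma^{-1}e_j/\sqrt{(\Sigma^{-1})_{jj}}$. The vector $e=X_0\bar v$ has unit length. The rows of $Gv$ indexed by $F$ vanish, so Step 1 gives
$$v_F=-(X_F^\top X_F)^{-1}X_F^\top X_0v_0=-Y_F^\top e+o_P(\sqrt{s/n})$$
in Euclidean norm. Given $(\varepsilon,\xi)$, the variables $\sqrt n\,Y_i^\top e$ are independent centered Gaussians with common variance $1-o_P(1)$. This bounds $\|v_F\|$, and the law of large numbers gives
$$\sum_{i\in F^+}\{-\operatorname{sign}(\xi_i)Y_i^\top e\}^\pm=\frac s{\sqrt{2\pi n}}\{1+o_P(1)\}.$$
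By Cauchy–Schwarz, the $o_P(s)$ exceptional indices and the error in $v_F$ each change this sum by $o_P(s/\sqrt n)$. ∎

**Proof of Theorem 4.1.** The claims about $E$ follow from Lemma A.4.

*Part (a).* Let $u=u^{\rm ols}$, and for the moment condition only on $(X,E,S)$. Then $Z$ has density proportional to $e^{-V'}$ on the orthant, with Hessian $H'=\mathsf SG\mathsf S$. By the optimality conditions,
$$\nabla V'(Z)=\mathsf SX_E^\top\varepsilon=\lambda\mathbf 1+\mathsf SX_E^\top(X\hat b-\mu).$$
Let $p'$ be the vector of marginal densities at zero under this law.

Fix $t_\pm\ge0$, not both zero. We have
$$\{D_->t_-,\ D_+>t_+\}=\{Z>t_-u^++t_+u^-\}.$$
Let $x$ be the vector $t_-u^++t_+u^-$ with its signal coordinates set to zero. The signal coordinates of $Z$ diverge and those of $u$ are $O_P(1)$. So this event differs from $\{Z>x\}$ with probability $o(1)$.

By Lemma A.4, $x^\top H'x=O_P(s/n)=o_P(1)$. Lemma A.1(i) and Chebyshev's inequality give
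$$\begin{aligned}p'^\top x&=x^\top\nabla V'(Z)+o_P(1)\\&=\lambda\sum_ix_i+O_P\big(\sqrt{s/n}\,(\lambda+\sqrt s)\big)+o_P(1)\\&=\frac{\lambda s}{\sqrt n}\Big\{\frac{\sigma(t_-+t_+)}{\gamma\sqrt{2\pi}}+o_P(1)\Big\}+o_P(1).\end{aligned}$$
Lemma A.1(ii) and bounded convergence now yield
$$\mathbb P(D_->t_-,\ D_+>t_+)\to\exp\Big\{-\frac{\sigma\kappa(t_-+t_+)}{\gamma\sqrt{2\pi}}\Big\}.$$
This is the limit law for $0<\kappa<\infty$.

If $\kappa=\infty$, both $D_\pm\to0$, and Lemma A.3(i) gives the claims about the interval. The gain tends to zero because $\varsigma^2\le\min\{h_0^{-2},(D_-+D_+)^2\}$.

If $\kappa=0$, then $\Delta\to\infty$. By (7), $\ell_\theta(u)\Delta=O_P(1)$, so $\ell_\theta(u)\to0$. Apply Lemma A.3(iii) conditionally on $\mathcal C$, and then Lemma A.3(ii) with $\chi=\gamma$. This gives $L(u)\to1$.

*Part (b).* We first control the weights of the signals near $\theta$. Let $\psi$ be the log normalizer of (1). Lemma A.1(i) gives
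$$1/a\le\psi''(\vartheta)=\operatorname{Var}_\vartheta T\le1/a+r^\top H^{-1}r/a^2=1.$$
Therefore
$$\mathbb E_\theta(d\mathbb P_\vartheta/d\mathbb P_\theta)^2=e^{\psi(2\vartheta-\theta)-2\psi(\vartheta)+\psi(\theta)}\le e^{(\vartheta-\theta)^2}.$$
By Cauchy–Schwarz, every event $\mathcal A$ satisfies
$$\mathbb P_\vartheta(\mathcal A)\le e^{(\vartheta-\theta)^2/2}\,\mathbb P_\theta(\mathcal A)^{1/2},\tag{12}$$
and the same holds with $\theta$ and $\vartheta$ exchanged.

For $i\le k$, Lemma A.4 gives $\mathbb P_\theta(Z_i\le1)\to0$. Lemma A.1(ii) gives $e^{-p_i(\vartheta)}\ge\mathbb P_\vartheta(Z_i>1)$. Thus, for each fixed $C_1$,
$$\sup_{|\vartheta-\theta|\le C_1}\ \max_{i\le k}p_i(\vartheta)\to0.\tag{13}$$
For $u=u^{\rm coord}$, it follows that $\ell_\theta(u)\to0$. Also $u^\top Mu=1/\{\gamma(1-R_j^2)\}$, and $R_j^2\to R^2$ by Lemma A.4. Lemma A.3(iii) and (ii), with $\chi=\gamma(1-R^2)$, prove (b).

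*Part (c).* Let $u^*$ be $u^{\rm ols}$ with its coordinates in $F$ set to zero. It is still a direction, because $r$ is a multiple of $e_j$. Lemma A.4 gives $h(u^*)\to h_0$, and (13) gives $\ell_\vartheta(u^*)\to0$ uniformly over $|\vartheta-\theta|\le C_1$. Since $J_\vartheta(\hat u_\vartheta)\le J_\vartheta(u^*)$ and $h\ge h_0$,
$$h(\hat u_\vartheta)\to h_0,\qquad \ell_\vartheta(\hat u_\vartheta)\to0\tag{14}$$
uniformly over the same set. At $\vartheta=\theta$, Lemma A.3(iii) gives $g_\theta(\hat u_\theta)\to(ah_0)^{-2}=\gamma/(1+\gamma)$.

It remains to handle the pilot. Fix $t>0$ and any sequence $C_n\to\infty$. Let $\mathcal A_\vartheta$ be the event that $\Delta\le t$ or $|\varpi|>C_n$ in direction $\hat u_\vartheta$. By (14) and Lemma A.3(iii), $\mathbb P_\vartheta(\mathcal A_\vartheta)\to0$ uniformly over $|\vartheta-\theta|\le C_1$. By (12), the same is true of $\mathbb P_\theta(\mathcal A_\vartheta)$.

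The bounds on $\psi''$ give $|\vartheta(W)-\theta|\le a|W-\mathbb E_\theta T|$ and $\operatorname{Var}_\theta W\le1+K^2$. Given $(T,Z)$, the density of $W$ is at most $1/(K\sqrt{2\pi})$. Consequently,
$$\mathbb P_\theta(\mathcal A_{\vartheta(W)})\le\frac{a^2(1+K^2)}{C_1^2}+\frac{2C_1}{aK\sqrt{2\pi}}\sup_{|\vartheta-\theta|\le C_1}\mathbb P_\theta(\mathcal A_\vartheta).$$
Let $n\to\infty$ and then $C_1\to\infty$. In direction $\hat u$ we obtain $\Delta\to\infty$ and $\varpi=O_P(1)$. Since $\vartheta(W)-\theta=O_P(1)$, (14) also gives $\hat u^\top M\hat u\to h_0^2+1/a=1/\gamma$. Lemma A.3(ii) yields
$$L(\hat u)\to\sqrt{a+K^{-2}-\gamma}=\sqrt{1+K^{-2}}.\qquad∎$$
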